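# A note on an elementary proof of the adaptive rate for a bi-dimensional density with known copula density

Claude

*Autonomous unpublished manuscript*

**Abstract** Bulla, Chesneau, Navarro and Mark (2015) bounded the MISE of a wavelet plug-in estimator of a density on $[0,1]^2$ with known Hölder copula density. The marginal densities are bounded and lie in Besov balls $B^s_{p,r}$, with $s>1/p$ when $p<2$. We give a short proof of their theorem, including the univariate block thresholding bound that they quote. It needs neither an empirical process inequality nor sample splitting. The threshold constant must be large enough; we give an explicit sufficient value and show that some such condition is necessary.

**Keywords** Copula density · Block thresholding · Mean integrated squared error · Besov balls.

**2020 Mathematics Subject Classification** 62G07, 62G20.

## 1 Motivations

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent random vectors in $[a,b]^2$ with common density
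$$h(x,y)=f(x)g(y)c(F(x),G(y)).$$
Here $f,g$ are the marginal densities, $F,G$ are their distribution functions and $c$ is the copula density (see Sklar (1959)). When $c$ is known, $h$ can be estimated by
$$\hat h(x,y)=\hat f(x)\hat g(y)c(\hat F(x),\hat G(y)),\tag{1}$$
where $\hat f,\hat g$ estimate $f,g$, and $\hat F,\hat G$ are the empirical distribution functions of the whole sample. Kernel estimators of this type were studied by Liebscher (2005). Bulla *et al.* (2015) use the block thresholding method of Hall *et al.* (1998, 1999) instead. For bounded marginals of Besov regularity and a $\theta$-Hölder copula density, their Theorem 3 bounds the mean integrated squared error (MISE) of $\hat h$ by a univariate rate plus a term of order $n^{-\theta}$.

Their proof expands $\hat h-h$ into seven terms and makes $\hat f$ and $\hat g$ independent by splitting the sample. The main difficulty, the risk of the univariate estimator, is referred to Chesneau (2010). The established route to such risk bounds is laid out in Chesneau (2007) for regression. A general theorem (see Chesneau (2008)) reduces the problem to a moment inequality for each coefficient and a concentration inequality for each block. The latter is then derived from the inequality of Talagrand (1994). Related work includes Chicken and Cai (2005) and, for spectral blocks on manifolds, Klopp and Noskov (2026), who use a vector Bernstein inequality.

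How much of this is needed? A block has dimension about $\ln n$, so a loss that is exponential in its dimension is only a power of $n$, and the threshold constant can absorb it. Jensen's inequality on a Euclidean ball therefore suffices to control the largest noise over all blocks. The rest is a deterministic estimate that treats $p\ge2$ and $p<2$ together. The only outside results used are the standard properties of the wavelet basis in Section 3.1.

The individual ideas have precedents. Averaging over a ball is a device of the PAC-Bayesian method of Catoni, and we use the nested balls of Zhivotovskiy (2021, Section 2.1); Liu *et al.* (2025) average over a sphere. Arguing deterministically on an event of small noise goes back to Donoho *et al.* (1995). The comparison of each block with the smaller of its signal and the threshold, and the logarithmic exponent in (6), are found in Cai (1999) for Gaussian regression. A univariate version of our two-term decomposition appears in Navarro *et al.* (2012). Our contribution is the short complete proof that these ideas give together.

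Section 2 states the plug-in bound. Section 3 defines the wavelet estimators and gives their rates. All the theorems are proved in Section 4.

## 2 Upper bound for the MISE

### 2.1 Assumptions on the model

We write $\|\cdot\|$ for the $\mathbb L^2$ norm on the interval or the square, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The assumptions are those of Bulla *et al.* (2015).

**(H1)** The densities $f$ and $g$ are bounded by a constant $D$.

**(H2)** The copula density $c$ is known, and for some $K\ge0$ and $\theta\in(0,1]$,
$$|c(x,y)-c(x',y')|\le K(|x-x'|^\theta+|y-y'|^\theta),\qquad x,y,x',y'\in[0,1].$$

### 2.2 MISE result

The first result is Theorem 1 of Bulla *et al.* (2015).

**Theorem 1** *Assume (H1) and (H2). Let $\hat f,\hat g$ be any estimators in $\mathbb L^2([a,b])$, and set $\delta_f=\|\hat f-f\|$ and $\delta_g=\|\hat g-g\|$. Then the estimator (1) satisfies*
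$$\mathbb E\|\hat h-h\|^2\le C\left(\mathbb E\delta_f^2+\mathbb E\delta_g^2+\mathbb E(\delta_f^2\delta_g^2)+K^2n^{-\theta}\right),$$
*where $C$ depends only on $D$ and $K$.*

## 3 Adaptive wavelet estimation

From now on, $[a,b]=[0,1]$.

### 3.1 Wavelet basis on $[0,1]$

We use the boundary-corrected Daubechies wavelets $\phi_{j,k},\psi_{j,k}$ of Cohen *et al.* (1993), indexed by $j\ge\tau$ and $0\le k<2^j$, where $\tau$ is a fixed integer. For every $j_0\ge\tau$, the functions $\phi_{j_0,k}$ and $\psi_{j,k}$, $j\ge j_0$, form an orthonormal basis of $\mathbb L^2([0,1])$, and the span of the $\phi_{j_0,k}$ contains the constants.

The functions of level $j$ are $O(2^{j/2})$, and a bounded number of them are nonzero at any point. Hence there is a constant $A$ such that, for all $j$ and $x$,
$$\sum_k\phi_{j,k}(x)^2\le A2^j,\qquad\sum_k\psi_{j,k}(x)^2\le A2^j.\tag{2}$$

### 3.2 Besov balls

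As in Bulla *et al.* (2015), the ball $B^s_{p,r}(M)$, with $s>0$ and $p,r\ge1$, is defined through the coefficients $\beta_{j,k}=\int_0^1v\psi_{j,k}$. We normalize $M$ to be the radius in the sequence norm. All that we use is that $v\in B^s_{p,r}(M)$ implies
$$\Big(\sum_k|\beta_{j,k}|^p\Big)^{1/p}\le M2^{-j(s+1/2-1/p)},\qquad j\ge\tau.\tag{3}$$
We call $(s,p)$ *admissible* if either $p\ge2$ and $s>0$, or $1\le p<2$ and $s>1/p$.

### 3.3 Block thresholding estimator

Let $W_1,\dots,W_m$, $m\ge2$, be independent with density $v$. Put
$$L=\lceil\ln m\rceil,\qquad\lambda=\sqrt{L/m}.$$
Fix $R\ge1$ and take integers $j_1\ge j_0\ge\tau$ with
$$L/R\le2^{j_0}\le RL,\qquad m/(RL)\le2^{j_1}\le Rm/L.\tag{4}$$
This covers the levels of Bulla *et al.* (2015), however they are rounded to integers.

Cut the family $(\phi_{j_0,k})_k$, and each family $(\psi_{j,k})_k$ with $j_0\le j\le j_1$, into consecutive blocks of $L$ functions. The last block of a family may be shorter. We speak of *scaling blocks* and *wavelet blocks* respectively. For a block $B$, let $\Psi_B$ be the vector of its functions, and set
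$$\beta_B=\int_0^1v\Psi_B,\qquad\hat\beta_B=\frac1m\sum_{i=1}^m\Psi_B(W_i).$$
Given $\kappa>0$, the estimator is
$$\hat v=\sum_B\langle\tilde\beta_B,\Psi_B\rangle,\qquad
\tilde\beta_B=\begin{cases}\hat\beta_B&\text{for a scaling block},\\ \hat\beta_B\mathbf 1_{\{|\hat\beta_B|\ge\kappa\lambda\}}&\text{for a wavelet block}.\end{cases}\tag{5}$$
We also set
$$\gamma=\max\big(2\sqrt D,\,4\sqrt{AR}\big),$$
and, with $q=\min(p,2)$,
$$\rho_m(s,p)=m^{-2s/(2s+1)}\lceil\ln m\rceil^{(2/q-1)/(2s+1)}.\tag{6}$$

**Theorem 2** *Suppose that $v\le D$, that $v\in B^s_{p,r}(M)$ with $(s,p)$ admissible, and that $\kappa\ge10\gamma$. Then*
$$\big(\mathbb E\|\hat v-v\|^4\big)^{1/2}\le C\rho_m(s,p),$$
*where $C$ depends only on $A,R,D,\kappa,s,p$ and $M$.*

The same bound follows for $\mathbb E\|\hat v-v\|^2$, which gives the univariate result quoted by Bulla *et al.* (2015).

### 3.4 Main estimator

Let $n\ge4$. We define $\hat f$ by (5) from a fixed subsample of the $X_i$, and $\hat g$ by (5) from a fixed subsample of the $Y_i$, each of size at least $n/3$. Then $\hat h$ is given by (1).

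*Remark 1* The estimator of Bulla *et al.* (2015) uses $X_1,\dots,X_{\lfloor n/2\rfloor}$ and $Y_{\lfloor n/2\rfloor+1},\dots,Y_n$. Here the two index sets may overlap, so the whole sample can also be used for both marginals.

### 3.5 Rate of convergence

**Theorem 3** *Assume (H1) and (H2), and let $\hat h$ be as in Section 3.4 with $\kappa\ge10\gamma$. Suppose that $f\in B^{s_1}_{p_1,r_1}(M_1)$ and $g\in B^{s_2}_{p_2,r_2}(M_2)$, with $(s_1,p_1)$ and $(s_2,p_2)$ admissible. Then*
$$\mathbb E\|\hat h-h\|^2\le C\left(\rho_n(s_1,p_1)+\rho_n(s_2,p_2)+K^2n^{-\theta}\right).\tag{7}$$
*In particular, with $s_*=\min(s_1,s_2)$,*
$$\mathbb E\|\hat h-h\|^2\le C\max(\vartheta_n,K^2n^{-\theta}),\qquad
\vartheta_n=\begin{cases}n^{-2s_*/(2s_*+1)}&\text{if }p_1,p_2\ge2,\\ (\ln n/n)^{2s_*/(2s_*+1)}&\text{otherwise}.\end{cases}\tag{8}$$
*The constants depend only on $A,R,D,K,\kappa$ and the Besov parameters.*

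Inequality (8) is Theorem 3 of Bulla *et al.* (2015), where the two cases are written with an unindexed $p$. If this $p$ is read as that of the less smooth marginal, the claim also follows from (7): there is no logarithm as soon as $p_i\ge2$ for each $i$ with $s_i=s_*$.

*Remark 2* Bulla *et al.* (2015) describe $\kappa$ only as a positive constant, but their theorem must be understood with $\kappa$ large enough. To see this, take $f=g=c=1$ and $\kappa<1$. Every wavelet block of $\hat f$ of length $L$ has $\beta_B=0$ and
$$\mathbb E|\tilde\beta_B|^2\ge\mathbb E|\hat\beta_B|^2-\kappa^2\lambda^2=(1-\kappa^2)L/m.$$
For large $m$, level $j_1$ has at least $m/(2RL^2)$ such blocks, so $\mathbb E\|\hat f-f\|^2\ge(1-\kappa^2)/(2RL)$. Since $\int\hat g=1$, we have $\hat f-f=\int(\hat h-h)\,dy$, whence $\|\hat h-h\|\ge\|\hat f-f\|$. The MISE is thus at least of order $1/\ln n$, and (8) fails. Our sufficient value $10\gamma$ is not optimized. It does not depend on the Besov parameters, so the estimator is adaptive.

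## 4 Proofs

The letter $C$ stands for constants that depend only on the quantities listed in the theorem being proved.

**Proof of Theorem 1.** Write $c_0=c(F(x),G(y))$ and $\hat c=c(\hat F(x),\hat G(y))$. Then
$$\hat h-h=(\hat f\otimes\hat g-f\otimes g)\,\hat c+(f\otimes g)(\hat c-c_0).$$
Since $c$ has integral one, (H2) gives $0\le c\le1+2K$. Since $\|f\|^2,\|g\|^2\le D$, the first term has norm at most
$$(1+2K)\big(\delta_f\|\hat g\|+\|f\|\delta_g\big)\le C(\delta_f+\delta_g+\delta_f\delta_g).$$
The variables $\hat F(x)$ and $\hat G(y)$ are unbiased, with variance at most $1/n$. By (H2) and Jensen's inequality, $\mathbb E(\hat c-c_0)^2\le4K^2n^{-\theta}$ at every $(x,y)$. So the second term has mean squared norm at most $4D^2K^2n^{-\theta}$. □

**Proof of Theorem 2.** Set
$$z_B=\hat\beta_B-\beta_B,\qquad e_B=|\tilde\beta_B-\beta_B|,\qquad Z=\max_B\frac{|z_B|}{\gamma\lambda}.$$
By (4), a family of level $j$ has $\lceil2^j/L\rceil\le C2^j/L$ blocks. The total number of blocks is therefore at most $C2^{j_1}\le C\lambda^{-2}\le Ce^L$.

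*Step 1: the noise.* Let $U$ be uniform on the ball $\{|u|\le2\}$ of $\mathbb R^d$. For every $w\in\mathbb R^d$,
$$e^{|w|}\le2^d\,\mathbb E_U\,e^{\langle U,w\rangle}.\tag{9}$$
Indeed, for $w\ne0$, the vector $U$ falls with probability $2^{-d}$ in the ball of radius one centered at $w/|w|$. Its conditional mean there is $w/|w|$, and Jensen's inequality gives (9).

Fix a block $B$, of length $d\le L$, and put $w=Lz_B/(\gamma\lambda)$. For fixed $|u|\le2$,
$$\langle u,w\rangle=\sum_{i=1}^m\xi_i,\qquad\xi_i=\frac\lambda\gamma\langle u,\Psi_B(W_i)-\beta_B\rangle,$$
and the $\xi_i$ are independent and centered. By (2) and (4), $|\Psi_B|\le\sqrt{AR}/\lambda$. By orthonormality, $\mathbb E\langle u,\Psi_B(W_i)\rangle^2\le D|u|^2$. Hence
$$|\xi_i|\le4\sqrt{AR}/\gamma\le1,\qquad\mathbb E\xi_i^2\le4D\lambda^2/\gamma^2\le\lambda^2.$$
As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{\langle u,w\rangle}\le(1+\lambda^2)^m\le e^L$. By (9) and Fubini's theorem, $\mathbb Ee^{|w|}\le2^Le^L\le e^{2L}$. Summing over the blocks gives $\mathbb Ee^{LZ}\le Ce^{3L}$.

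Finally, when $Z>5$ we have $(Z/5)^4\le e^{Z-5}\le e^{L(Z-5)}$. Thus
$$\mathbb E\big(Z^4\mathbf 1_{\{Z>5\}}\big)\le Ce^{-2L}\le Cm^{-2}.\tag{10}$$

*Step 2: a deterministic bound.* Write $\rho=\rho_m(s,p)$. We show that
$$\|\hat v-v\|^2\le C\big(\rho+Z^2\mathbf 1_{\{Z>5\}}\big).\tag{11}$$
Put $\sigma=s+1/2-1/q$. By (3), together with Hölder's inequality if $p>2$,
$$\Big(\sum_k\beta_{j,k}^2\Big)^{1/2}\le\Big(\sum_k|\beta_{j,k}|^q\Big)^{1/q}\le M2^{-j\sigma}.\tag{12}$$
Admissibility gives $\sigma=s$ or $\sigma>1/2$, so $\min(1,2\sigma)>2s/(2s+1)$. It follows that $\lambda^2+\lambda^{4\sigma}\le C\rho$. By Parseval's identity, (12) and (4),
$$\|\hat v-v\|^2=\sum_Be_B^2+\sum_{j>j_1}\sum_k\beta_{j,k}^2\le\sum_Be_B^2+C\lambda^{4\sigma},$$
so it remains to bound $\sum_Be_B^2$. Thresholding moves $\hat\beta_B$ by at most $\kappa\lambda$. Therefore every block satisfies
$$e_B\le(\kappa+\gamma Z)\lambda.\tag{13}$$
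If $Z>5$, summing over the at most $C\lambda^{-2}$ blocks gives $\sum_Be_B^2\le CZ^2$.

Suppose now that $Z\le5$. Then $e_B\le C\lambda$ by (13), and the boundedly many scaling blocks contribute at most $C\lambda^2$. Moreover $|z_B|\le\kappa\lambda/2$, which implies $e_B\le|\beta_B|$ for every wavelet block. This is an equality if the block is discarded. If it is kept, then
$$e_B=|z_B|\le\kappa\lambda/2\le|\hat\beta_B|-|z_B|\le|\beta_B|.$$

We thus have two bounds for the wavelet blocks of level $j$. Counting them gives the first below. The second comes from $e_B^2\le C\lambda^{2-q}|\beta_B|^q$, the inequality $|\beta_B|^q\le\sum_{k\in B}|\beta_{j,k}|^q$ and (12):
$$\sum_{B\text{ of level }j}e_B^2\le C\min\big(2^j/m,\ \lambda^{2-q}2^{-jq\sigma}\big).$$
Let $T=m\rho=(mL^{2/q-1})^{1/(2s+1)}$. Since $1+q\sigma=q(2s+1)/2$, we have $T^{1+q\sigma}=m\lambda^{2-q}$. Use the first bound when $2^j\le T$ and the second when $2^j>T$. The two geometric series sum to at most
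$$C\big(T/m+\lambda^{2-q}T^{-q\sigma}\big)=2C\rho.$$
This proves (11).

Squaring (11) and applying (10) gives $\mathbb E\|\hat v-v\|^4\le C(\rho^2+m^{-2})\le C\rho^2$, because $\rho\ge1/m$. □

**Proof of Theorem 3.** The sequence $\rho_n(s,p)$ is bounded, and $\rho_m(s,p)\le C\rho_n(s,p)$ for $n/3\le m\le n$. Theorem 2 and the Cauchy–Schwarz inequality therefore give
$$\mathbb E\delta_f^2\le C\rho_n(s_1,p_1),\qquad\mathbb E\delta_g^2\le C\rho_n(s_2,p_2),$$
$$\mathbb E(\delta_f^2\delta_g^2)\le\big(\mathbb E\delta_f^4\,\mathbb E\delta_g^4\big)^{1/2}\le C\rho_n(s_1,p_1).$$
Theorem 1 now yields (7).

The logarithmic exponent in (6) is zero when $p\ge2$. When $p<2$, admissibility gives $2/p-1<2s$, so $\rho_n(s,p)\le C(\ln n/n)^{2s/(2s+1)}$. As $2s/(2s+1)$ increases with $s$, (8) follows. □

## References

Bulla, I., Chesneau, C., Navarro, F. and Mark, T. (2015). A note on the adaptive estimation of a bi-dimensional density in the case of knowledge of the copula density, *Statist. Probab. Lett.*, 105, doi:10.1016/j.spl.2015.02.024.

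Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach, *Ann. Statist.*, 27, 898-924.

Chesneau, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk, *Electron. J. Statist.*, 1, 331-346.

Chesneau, C. (2008). Wavelet estimation via block thresholding: a minimax study under $L^p$ risk, *Statist. Sinica*, 18, 1007-1024.

Chesneau, C. (2010). Wavelet block thresholding for density estimation in the presence of bias, *J. Korean Statist. Soc.*, 39, 43-53.

Chicken, E. and Cai, T. (2005). Block thresholding for density estimation: local and global adaptivity, *J. Multivariate Anal.*, 95, 76-106.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Appl. Comput. Harmon. Anal.*, 1, 54-81.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia?, *J. Roy. Statist. Soc. Ser. B*, 57, 301-369.

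Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods, *Ann. Statist.*, 26, 922-942.

Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators, *Statist. Sinica*, 9, 33-49.

Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation, arXiv:2608.12637.

Liebscher, E. (2005). Semiparametric density estimators using copulas, *Comm. Statist. Theory Methods*, 34, 59-71.

Liu, Z., Power, S. and Chen, Y. (2025). A new proof of sub-Gaussian norm concentration inequality, arXiv:2503.14347.

Navarro, F., Chesneau, C. and Fadili, J. (2012). On adaptive wavelet estimation of a class of weighted densities, arXiv:1207.1056.

Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges, *Publ. Inst. Statist. Univ. Paris*, 8, 229-231.

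Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes, *Ann. Probab.*, 22, 28-76.

Zhivotovskiy, N. (2021). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, arXiv:2108.08198.
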